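# The Price of Stronger Certificates for Robustness Margins: An Asymptotically Sharp Martingale DKW Inequality on Finite Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trakas, Mirzaeedodangeh and Lindemann showed that $M$ nested robustness margins can be certified from closed-loop data with no penalty for $M$. Their certificate says that the exceedance risk was below $\alpha$ at one past time. We study how far it can be strengthened under arbitrary dependence. The same e-values certify many low-risk times at no extra cost, but certifying the *average* risk has a price. With probability at least $1-\delta$, the average risk of every margin over $n$ steps exceeds its empirical frequency by at most
$$\sqrt{\frac{\log(1/\delta)}{2n}}+\sqrt{\frac{\log M}{6n}}.$$
Neither constant can be reduced. We find the optimal width to first order whenever $M\to\infty$, $\delta\le1/2$ and $\log(M/\delta)=O(n)$. Finally, fix $\alpha<1/2$ and let $\delta\to0$ with $\log(1/\delta)=o(\log M)$. The optimal worst-case expected time to certify an average risk below $\alpha$, for a margin that is never exceeded, is then asymptotic to $\log M/R(\alpha)$, where $R(\alpha)=-\log(1-\sqrt{2\alpha})-\sqrt{2\alpha}$.

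## I. Introduction

A safety filter based on a control barrier function (CBF) [2] needs a margin that covers the error of its model. Trakas, Mirzaeedodangeh and Lindemann [1] learn this margin online by running a sequential test for each of $M$ candidates. Their Theorem 1 shows that all tests can share the threshold $1/\delta$, however large $M$ is and however the data depend on the past.

The resulting certificate is weak. It asserts that the exceedance risk was below $\alpha$ at *some* unidentified time. The controller must therefore compare the present with the least favorable time in the monitoring period, and one unusual operating point can make the certificate unusable. A certificate for many times would let the controller discard such points. A certificate for the average risk would let it average over them.

We ask which of these certificates remain free of $M$, and what the others cost. We prove the following.

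1. The evidence used in [1] already certifies an explicit number of low-risk times. We find the exact worst-case error of fixed-time counting claims when $M\ge2^n$ (Theorem 1).
2. We prove an anytime-valid martingale version of the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality on a finite grid (Theorem 2). When $\log M$ dominates $\log(1/\delta)$, it needs asymptotically one third of the data required by the Azuma–Hoeffding union bound. Its one-sided, fixed-time width is asymptotically optimal when $M\to\infty$, $\delta\le1/2$ and $\log(M/\delta)=O(n)$ (Theorem 3).
3. For $\alpha<1/2$, we find the asymptotically optimal time to certify the average risk of a margin that is never exceeded, as $\delta\to0$ with $\log(1/\delta)=o(\log M)$ (Theorem 4). The lower bound covers all sequential rules, including randomized ones.

Like [1, Thm. 1], these results range over all loss processes. The lower bounds do not exclude faster certification under additional smoothness or drift assumptions.

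### A. Related Work

For i.i.d. data, the one-sided DKW width is $\sqrt{\log(1/\delta)/(2n)}$, with no dependence on a grid [3], [4]. Time-uniform bands are given in [5], [6]; see also [7].

Under arbitrary dependence, thresholds obey no uniform law of large numbers, as a binary search shows [8], [9]. Sequential uniform convergence is governed by the Littlestone dimension [8], [10], which is $\log_2M+O(1)$ here. That theory gives the order $\sqrt{\log M/n}$, but not the constant. Closest to our average-risk results are the bands of Mineiro and Howard [11], which take a union bound over a discretization. StreamLTT [12] similarly applies a familywise correction to separate tests of predictable risk. To our knowledge, the constant $1/6$, the optimal trade-off between $M$ and $\delta$, and the rate $R(\alpha)$ are new.

Two tools come from information theory. The upper bound raises a sum to a fractional power, following Gallager [13]. The lower bounds adapt the posterior matching scheme of Horstein [14] and Shayevitz and Feder [15]. We use it to fit a message to noise, as feedback schemes are used in source coding with feedforward [16].

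## II. Problem Formulation

### A. Barrier Losses and Exceedance Risks

We use the setting of [1]. A system $x_{t+1}=f(x_t,u_t,w_t)$ has a nominal model $\hat f$ and a barrier function $h$. Given a margin $c_t$, the filter enforces $h(\hat f(x_t,u_t))-c_t\ge(1-\gamma)h(x_t)$. The true barrier condition then holds whenever the *barrier loss*
$$Y_t:=[h(\hat f(x_t,u_t))-h(x_{t+1})]_+$$
is at most $c_t$. A *loss process* is any filtration $(\mathcal F_t)_{t\ge0}$ together with $\mathcal F_{t+1}$-measurable losses $Y_t$.

Fix $\alpha,\delta\in(0,1)$ and a grid $\Gamma=\{c^{(1)}<\dots<c^{(M)}\}\subset[0,c_{\max})$ with $M\ge2$. Put $Z_t(c):=\mathbf 1\{Y_t>c\}$, and let $p_t(c):=\mathbb P(Y_t>c\mid\mathcal F_t)$ be the *exceedance risk*. Define
$$N_n(c):=\sum_{t<n}Z_t(c),\qquad G_n(c):=\#\{t<n:p_t(c)<\alpha\},$$
$$\bar p_n(c):=\frac1n\sum_{t<n}p_t(c),\qquad D_n(c):=n\bar p_n(c)-N_n(c).$$
Of these four quantities, only $N_n(c)$ is observed. The certificate of [1], issued at time $n$, asserts that $G_n(c)\ge1$.

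### B. Problem Statement

The *optimal width* is
$$\varepsilon^\star(n,M,\delta):=\inf\Bigl\{\varepsilon:\ \mathbb P\bigl(\max_{c\in\Gamma}D_n(c)>n\varepsilon\bigr)\le\delta\text{ for every loss process}\Bigr\}.$$

A *rule* chooses certification times $\tau(c)\ge1$ causally from the observed trajectory and its own randomization. It is not told the disturbance law. It is *valid for the average risk* if, under every loss process,
$$\mathbb P\bigl(\exists c:\ \tau(c)<\infty,\ \bar p_{\tau(c)}(c)\ge\alpha\bigr)\le\delta.$$
Its *worst-case time* is the supremum of $\mathbb E[\tau(c)]$ over all $c\in\Gamma$ and all loss processes with $p_t(c)=0$ for every $t$. This is the most favorable case of [1, Prop. 1], whose bound for the weaker certificate does not depend on $M$. Let $T^\star(M,\delta)$ be the infimum of the worst-case time over valid rules.

**Problem 1.** Determine which lower bounds on $G_n(c)$ can be inferred from $N_n(c)$ for every grid, and find the asymptotics of $\varepsilon^\star$ and $T^\star$.

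## III. Test Supermartingales and Common Noise

A *test supermartingale* is a nonnegative supermartingale that starts at one. By Ville's inequality [17], it ever reaches $1/\delta$ with probability at most $\delta$.

Because the candidates are nested, one uniform variable per step drives all of them. Let $U_t,V_t$, $t\ge0$, be independent and uniform on $[0,1]$. A *strategy* computes a nonincreasing function $q_t:\Gamma\to[0,1]$ from $(U_s,V_s)_{s<t}$. The $V_s$ serve as its coin flips.

**Lemma 1 (Common Noise).**

*(a) For any loss process, the probability space and filtration can be enlarged, without changing $p_t$, so that $Z_t(c)=\mathbf 1\{U_t<p_t(c)\}$ for all $c\in\Gamma$. Here $U_t$ is uniform, $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.*

*(b) There is a fixed system, with an always feasible filter and losses at most $c_{\max}$, in which every strategy is realized by some disturbance law. That is, $p_t=q_t$ and $Z_t(c)=\mathbf 1\{U_t<q_t(c)\}$, whatever inputs are applied.*

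*Proof.* See Appendix A. ∎

Our bounds use the cumulant generating function of the uniform law on $[-\frac12,\frac12]$,
$$S(x):=\log\frac{\sinh(x/2)}{x/2}.$$
For $\rho\in(0,1]$ and $\xi>0$, define
$$\Psi(\rho,\xi):=\rho S(\xi/\rho)+(1-\rho)S(\xi)+\rho\xi S'(\xi).\tag{1}$$
For $x\ge0$ we have $S'(x)=\sum_{k\ge1}2x/(x^2+4\pi^2k^2)\le x/12$. Hence
$$\Psi(\rho,\xi)\le\frac{\xi^2(1+\rho+\rho^2)}{24\rho},\tag{2}$$
and the ratio of the two sides tends to one as $\xi/\rho\to0$.

## IV. Limits of Simultaneous Margin Certification

### A. Counting Low-Risk Times

For a finite set of gains $\Lambda\subset(0,(1-\alpha)^{-1})$ and integers $j\ge0$, put
$$e_n(j):=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}(1+\lambda\alpha)^{n-j}\bigl(1-\lambda(1-\alpha)\bigr)^j,$$
$$k_n(c):=\min\{j:e_n(j)<1/\delta\}-N_n(c).$$
The evidence of [1] is $e_n(N_n(c))$. It reaches $1/\delta$ exactly when $k_n(c)\ge1$.

**Theorem 1 (Counting Certificates).**

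*(a) For every loss process, with probability at least $1-\delta$, we have $G_n(c)\ge k_n(c)$ for all $n\ge1$ and $c\in\Gamma$.*

*(b) For integers $n,k\ge1$ and $j\ge0$, every loss process satisfies*
$$\mathbb P\bigl(\exists c:\ N_n(c)\le j,\ G_n(c)<k\bigr)\le\mathbb P\bigl(\mathrm{Bin}(n,\alpha)<j+k\bigr).$$
*If $M\ge2^n$, some loss process attains equality.*

*Proof.* See Appendix A. ∎

Part (a) contains [1, Thm. 1]. Part (b) says that, on large grids, claiming one more low-risk time costs exactly as much as observing one more exceedance.

### B. Bounding the Average Risk

**Theorem 2 (Martingale DKW Inequality).** *Fix $\rho\in(0,1]$ and $\xi>0$. For every loss process,*
$$E_n:=e^{-n\Psi(\rho,\xi)}\Bigl(\frac1M\sum_{c\in\Gamma}e^{\xi D_n(c)/\rho}\Bigr)^{\rho}$$
*is a test supermartingale. Thus, with probability at least $1-\delta$, for all $n\ge1$ and $c\in\Gamma$,*
$$\bar p_n(c)-\frac{N_n(c)}n\le\varepsilon_n(\rho,\xi):=\frac{\rho\log M+\log(1/\delta)+n\Psi(\rho,\xi)}{n\xi}.\tag{3}$$
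*Moreover, $\varepsilon^+:=\inf_{\rho,\xi}\varepsilon_n(\rho,\xi)$ satisfies*
$$\varepsilon^\star\le\varepsilon^+\le\varepsilon^{\rm G}\le\sqrt{\frac{\log(1/\delta)}{2n}}+\sqrt{\frac{\log M}{6n}},\tag{4}$$
*where*
$$(\varepsilon^{\rm G})^2:=\min_{0<\rho\le1}\frac{1+\rho+\rho^2}{6n}\Bigl(\log M+\frac{\log(1/\delta)}\rho\Bigr).$$

*Proof.* See Appendix B. ∎

In the last formula, $\rho=1$ gives the Azuma–Hoeffding union bound. The derivative in $\rho$ is positive there, so the improvement is strict for every $M\ge2$.

The factor three has a simple source. A single deviation fluctuates most when its risk is $1/2$, with variance $1/4$. However, nested candidates with equal risks move together. To separate them, the risks must be spread out, and the best spread is uniform, with variance $1/12$.

**Theorem 3 (Optimality).** *Along any sequence of triples $(n,M,\delta)$ with $M\to\infty$, $\delta\le1/2$ and $\log(M/\delta)=O(n)$,*
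$$\varepsilon^\star/\varepsilon^+\to1.$$
*If also $\log(M/\delta)=o(n)$, then $\varepsilon^\star/\varepsilon^{\rm G}\to1$.*

*Proof.* See Appendices C and D. ∎

In the latter regime, $\varepsilon^\star\sim\sqrt{\log M/(6n)}$ if $\log(1/\delta)=o(\log M)$, and $\varepsilon^\star\sim\sqrt{\log(1/\delta)/(2n)}$ if $\log M=o(\log(1/\delta))$. Hence neither constant in (4) can be reduced, even if the other is increased. The grid may grow arbitrarily slowly with $n$.

### C. Certification Time

A rule may use much more than the counts $N_n(c)$. The next result shows that this does not remove the dependence on $M$.

**Theorem 4 (Optimal Certification Time).** *Fix $\alpha\in(0,1/2)$, and put $z:=\sqrt{2\alpha}$ and $R(\alpha):=-\log(1-z)-z$. If*
$$nR(\alpha)-\frac z{1-z}\sqrt{\frac{n\log(2/\delta)}2}\ge\log\frac{2M}\delta,\tag{5}$$
*then the rule that certifies, at time $n$, all candidates with $N_n(c)=0$ is valid for the average risk. As $M\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(\log M)$,*
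$$T^\star(M,\delta)\sim\frac{\log M}{R(\alpha)}.$$

*Proof.* See Appendix D. ∎

Thus [1, Prop. 1] has no grid-free analogue for the average risk. A union bound gives the smaller rate $-\log(1-\alpha)$. That rate stays bounded as $\alpha\uparrow1/2$, whereas $R(\alpha)$ diverges.

## V. Consequences for Safe Control

We now transfer the stronger certificates to the current time.

**Assumption 1.** The filter is feasible at $c_{\max}$, and deploying $c_{\max}$ has exceedance risk zero. There are known $\mathcal F_t$-measurable bounds $d_{t,s}(c)\ge0$ such that $p_t(c)\le p_s(c)+d_{t,s}(c)$ for all $s<t$ whenever $c\in\Gamma$ is deployed at time $t$.

This follows from Assumptions 1 and 2 of [1], the latter applied to periods of length one. The controller of [1] requires $\max_{s<n}d_{t,s}(c)\le\alpha_0-\alpha$, where $\alpha_0$ is the permitted risk and $n$ is the certification time. Consider instead the conditions
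$$\#\{s<n:d_{t,s}(c)>\alpha_0-\alpha\}<k_n(c),\tag{6}$$
$$\frac{N_n(c)}n+\varepsilon_n(\rho,\xi)+\frac1n\sum_{s<n}d_{t,s}(c)\le\alpha_0.\tag{7}$$

**Corollary 1 (Deployment).** *Let Assumption 1 hold, and fix one of (6) and (7), with its parameters, in advance. Let $c_t$ be the smallest candidate that satisfies it for some $1\le n\le t$, or $c_{\max}$ if there is none. Then $\mathbb P(p_t(c_t)\le\alpha_0\text{ for all }t)\ge1-\delta$.*

On the same history, (6) admits every margin admitted by the single-test controller of [1], and it does not involve $M$. In (7), the dependence on $M$ is necessary.

**Proposition 1.** *Let $\alpha_0\in(0,1)$, and replace $\varepsilon_n(\rho,\xi)$ in (7) by any sequence that tends to zero and does not depend on $M$. Then there are grids and systems satisfying Assumption 1 for which $\mathbb P(\exists t:p_t(c_t)>\alpha_0)$ is arbitrarily close to one.*

Both results are proved in Appendix D.

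## VI. Numerical Examples

Take $\alpha=0.25$, $\delta=0.05$ and $\Lambda=\{0.8\}$. Then $e_{200}(j)=1.2^{200}3^{-j}$, which first falls below $20$ at $j=31$. For a candidate with $10$ exceedances in $200$ steps, Theorem 1 certifies $21$ low-risk times. Condition (6) may therefore ignore the $20$ largest transfer bounds.

The table gives the asymptotic number of observations per unit of $\log M$ in the setting of Theorem 4. The two middle levels are those of the main experiments in [1].

| $\alpha$ | 0.05 | 0.20 | 0.25 | 0.45 |
|---|---|---|---|---|
| Union bound, $-1/\log(1-\alpha)$ | 19.5 | 4.48 | 3.48 | 1.67 |
| Optimal, $1/R(\alpha)$ | 15.6 | 2.71 | 1.92 | 0.49 |

## Appendix A. Common Noise and Counting

### Proof of Lemma 1

(a) Adjoin independent uniform variables $V_t$, revealing $V_t$ at time $t+1$. Set $p_t(c^{(0)}):=1$ and $p_t(c^{(M+1)}):=0$. If $Y_t$ exceeds exactly $i$ candidates, use $V_t$ to draw $U_t$ uniformly from $[p_t(c^{(i+1)}),p_t(c^{(i)}))$. These intervals partition $[0,1)$, and each is chosen with conditional probability equal to its length. The claims follow.

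(b) Take $x\in\mathbb R^3$ with $x_0=0$, and $u\in\mathbb R$. Let $h(x)$ be the first coordinate of $x$, and put $\hat f(x,u)=(h(x)+u,0,0)$ and $f=\hat f+w$. The filter is always feasible.

Set $q_t(c_{\max}):=0$. Let $Y_t$ be the smallest $c\in\Gamma\cup\{c_{\max}\}$ with $q_t(c)\le U_t$, and let $w_t:=(-Y_t,U_t,V_t)$. The barrier loss is $Y_t$ for every input, and $Y_t>c$ if and only if $U_t<q_t(c)$. The past states determine $q_t$, so $p_t=q_t$. ∎

### Proof of Theorem 1

Use Lemma 1(a), and let $B_n:=\#\{t<n:U_t<\alpha\}$. If $U_t<\alpha$, then $p_t(c)<\alpha$ or $Z_t(c)=1$. Hence
$$B_n\le N_n(c)+G_n(c)\quad\text{for all }n\text{ and }c.$$
This proves the inequality in (b). The process $e_n(B_n)$ is a nonnegative martingale starting at one. With probability at least $1-\delta$, it stays below $1/\delta$, and then $B_n\ge k_n(c)+N_n(c)$ for all $n$ and $c$. This proves (a).

For equality in (b), start with an active block of $2^n$ consecutive candidates. While $B_t<k-1$, assign risk $\alpha$ to the lower half of the block and to all smaller candidates, and risk $0$ to the rest. Keep the upper half if $U_t<\alpha$, and the lower half otherwise. Once $B_t\ge k-1$, assign risk $\alpha$ to all candidates. A surviving candidate has $G_n=\min\{B_n,k-1\}<k$ and $N_n=[B_n-k+1]_+$. The latter is at most $j$ whenever $B_n<j+k$. ∎

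## Appendix B. The One-Step Inequality

Write $\psi(p,u):=p-\mathbf 1\{u<p\}$.

**Lemma 2.** *Let $\rho\in(0,1]$, $\xi>0$ and $\eta:=\xi/\rho$. For any random variable $P\in[0,1]$, the function $g(u):=\mathbb E[e^{\eta\psi(P,u)}]$ satisfies*
$$\int_0^1g(u)^\rho\,du\le e^{\Psi(\rho,\xi)}.$$

*Proof.* By continuity, we may assume $\rho<1$. Put
$$\Phi:=\frac{e^\xi-1}\xi=e^{\xi/2+S(\xi)},\qquad H:=\frac{1-e^{-\eta}}\eta=e^{-\eta/2+S(\eta)},$$
$$\mu:=\frac12+S'(\xi)=\frac{e^\xi}{e^\xi-1}-\frac1\xi\in(0,1).$$
Then $\mu+(1-\mu)e^\xi=\Phi$. Let $a:=\rho\mu$ and $b:=a+1-\rho$, so that $1-b=\rho(1-\mu)$. Let $\tilde u$ be the point of $[a,b]$ nearest to $u$, and put $s(u):=(\tilde u-a)/(1-\rho)$. Splitting the integral at $a$ and $b$ gives
$$\int_0^1e^{\xi s(u)}du=\rho\mu+(1-\rho)\Phi+\rho(1-\mu)e^\xi=\Phi.\tag{8}$$

We claim that
$$F(p):=\int_0^1e^{\eta(\psi(p,u)-\tilde u)}du\le H\ \text{ on }[0,1],\quad\text{with equality on }[a,b].\tag{9}$$
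Indeed,
$$\frac d{dp}\bigl[e^{-\eta p}(F(p)-H)\bigr]=(1-e^{-\eta})(e^{-\eta p}-e^{-\eta\tilde p}).$$
This is positive for $p<a$, zero on $[a,b]$ and negative for $p>b$. It remains to check that $F(a)=H$. Since $\eta(b-a)=\eta-\xi$,
$$\eta F(a)=\xi\mu e^{-\eta}+1-e^{\xi-\eta}+\xi(1-\mu)e^{\xi-\eta}=1+e^{-\eta}(\xi\Phi-e^\xi)=1-e^{-\eta}.$$
This proves (9).

Averaging (9) over $P$ gives $\int g(u)e^{-\eta\tilde u}du\le H$. Hölder's inequality and (8) now yield
$$\int g^\rho=e^{\xi a}\int\bigl(ge^{-\eta\tilde u}\bigr)^\rho\bigl(e^{\xi s}\bigr)^{1-\rho}\le e^{\xi a}H^\rho\Phi^{1-\rho}=e^{\Psi(\rho,\xi)}.\qquad∎$$

### Proof of Theorem 2

Given $\mathcal F_n$, let $P=p_n(c)$, where $c$ is drawn with probability proportional to $e^{\xi D_n(c)/\rho}$. By Lemma 1(a), $E_{n+1}/E_n=e^{-\Psi}g(U_n)^\rho$. Lemma 2 shows that this ratio has conditional mean at most one. Since $E_n\ge M^{-\rho}e^{\xi D_n(c)-n\Psi}$ for every $c$, Ville's inequality gives (3). Hence $\varepsilon^\star\le\varepsilon^+$.

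Inserting (2) and minimizing over $\xi$ gives $\varepsilon^+\le\varepsilon^{\rm G}$. For the last inequality in (4), put
$$A:=\frac{\log M}n,\qquad B:=\frac{\log(1/\delta)}n.\tag{10}$$
We need some $\rho$ with $(1+\rho+\rho^2)(A+B/\rho)\le A+3B+2\sqrt{3AB}$. If $B\ge2A$, take $\rho=1$. Otherwise take $\rho=\sqrt{B/(2A)}$. The left side is then at most $A+2\rho A+B/\rho+2B=A+2B+2\sqrt{2AB}$. ∎

## Appendix C. Construction of Worst-Case Processes

Consider a pair $(P,U)\in[0,1]^2$ in which $U$ has conditional density $W(\cdot|p)$ given $P=p$, and marginal density $\nu>0$. Define
$$\varepsilon:=\mathbb E[\psi(P,U)],\qquad I:=\mathbb E\Bigl[\log\frac{W(U|P)}{\nu(U)}\Bigr],\qquad K:=\mathbb E[\log\nu(U)].$$
A strategy must choose its risks before seeing $U_t$. Nevertheless, it can make a candidate selected in hindsight behave like this pair, at a cost of about $I$ per step in $\log M$.

We define strategies on $[0,1)$ and identify $c^{(i)}$ with the point $(i-1)/M$. Every half-open subinterval of length at least $1/M$ then contains a candidate.

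**Lemma 3.** *Suppose that $|W(u|p)-1|\le\beta$ and $\int(W(\cdot|p)-\nu)^2/\nu\le\sigma^2$ for all $u$ and all $p$ in the support of $P$. Fix an integer $\ell\ge1$ and $\omega\in(0,1)$, and put $\Delta:=2\sigma\sqrt\ell+\log(2/\omega)$.*

*There is a strategy that also selects dyadic intervals $[0,1)=C_0\supset C_1\supset\cdots$, with $C_j$ known at time $j\ell$ and $q_t$ constant on $C_j$ for $t<j\ell$, such that the following holds. If the $U_t$ are i.i.d. with density $\nu$, the pairs*
$$L_j:=\log\frac{|C_{j-1}|}{|C_j|},\qquad X_j:=\sum_{t=(j-1)\ell}^{j\ell-1}\psi(q_t(C_j),U_t)$$
*are i.i.d., and*
$$\mathbb EL_1\le\ell I+\Delta,\qquad\|L_1\|_2\le\ell\sigma^2+\Delta,\tag{11}$$
$$\mathbb EX_1\ge\ell(\varepsilon-\beta\omega),\qquad\|X_1\|_2\le\ell\beta+\sqrt\ell.\tag{12}$$
*For $t<j\ell$, the value $q_t(C_j)$ lies in the support of $P$. If $W(u|p)=0$ for $u<p$, then also $U_t\ge q_t(C_j)$ almost surely.*

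*Proof. Construction.* Let $Q$ be a nonincreasing map from $[0,1]$ to the support of $P$ that sends the uniform law to the law of $P$. We maintain a finite partition of $[0,1)$ into dyadic cells, and a probability density $\varphi_t$ that is constant on each cell. Start with one cell and $\varphi_0=1$. For $t=0,\dots,\ell-1$:

1. Bisect cells of $\varphi_t$-mass greater than $\omega$ until none remains.
2. Let $F_t$ be the distribution function of $\varphi_t$. On a cell $C=[y,y')$, set $q_t:=Q(F_t(y'))$. If $C$ has positive mass, let $W_t(\cdot|C)$ be the average of $W(\cdot|Q(v))$ over $v\in F_t(C)$.
3. Observe $U_t$, and set $\varphi_{t+1}:=\varphi_tW_t(U_t|C)/\nu(U_t)$ on $C$. Cells of mass zero keep mass zero.

The mass-weighted average of the densities $W_t(\cdot|C)$ is exactly $\nu$, so $\varphi_{t+1}$ is a probability density. After $\ell$ steps, draw a cell $C_1$ according to its $\varphi_\ell$-mass. Repeat the construction inside $C_1$, rescaled to $[0,1)$, with $q_t=1$ to its left and $q_t=0$ to its right. Continue in this way. Each $q_t$ is nonincreasing, and the stages are i.i.d.

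*An equivalent experiment.* Draw $\theta$ uniformly from $[0,1)$, and draw each $U_t$ from $W_t(\cdot|C)$, where $C$ is the current cell of $\theta$. By Bayes' rule, $\varphi_t$ is the posterior density of $\theta$, and $U_t$ has density $\nu$ given $U_0,\dots,U_{t-1}$. We may therefore analyze the first stage in this experiment, taking $C_1$ to be the final cell of $\theta$.

*Proof of (11).* The cell $C_1$ arose at some time $t<\ell$ by bisecting a cell of mass greater than $\omega$. Thus $2|C_1|\varphi_t(\theta)>\omega$, and
$$0\le L_1\le\log(2/\omega)+\max_{t\le\ell}\log\varphi_t(\theta).$$

Given $\theta$ and the past, the increment of $\log\varphi_t(\theta)$ has mean $\mathrm{KL}(W_t(\cdot|C)\|\nu)\ge0$. By convexity, the $\chi^2$-divergence of $W_t(\cdot|C)$ from $\nu$ is at most $\sigma^2$. This bounds the mean by $\sigma^2$. It also bounds the second moment by $\sigma^2$, since $x\log^2x\le(x-1)^2$. By convexity of relative entropy, the mean averaged over the posterior of $\theta$ is at most $I$.

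Hence $\log\varphi_t(\theta)$ is the sum of a nondecreasing process and a martingale. The first ends at a value of at most $\ell\sigma^2$, with expectation at most $\ell I$. By Doob's inequality, the maximum modulus of the second has $L^2$-norm at most $2\sigma\sqrt\ell$. This proves (11).

*Proof of (12).* Let
$$\phi(q,p):=\int_0^1\psi(q,u)W(u|p)\,du=\int_0^q(1-W(u|p))\,du.$$
This function is bounded by $\beta$ in modulus and is $\beta$-Lipschitz in $q$. Given $\theta$ and the past, each summand of $X_1$ therefore has mean in $[-\beta,\beta]$ and variance at most one. The norm bound follows.

Given only the past, the summand has mean $\sum_C\int_{F_t(C)}\phi(q_t(C),Q(v))\,dv$, whereas $\varepsilon=\int_0^1\phi(Q(v),Q(v))\,dv$. Each interval $F_t(C)$ has length at most $\omega$, and $Q$ has total variation at most one. The two quantities thus differ by at most $\beta\omega$.

Finally, $q_t(C)$ is a value of $Q$, and $q_t(C)\le Q(v)$ for $v\in F_t(C)$. This gives the last two claims. ∎

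## Appendix D. Proofs of the Remaining Results

### Proof of Theorem 3

*Step 1: an extremal pair.* Fix $0<\xi<\eta$ and $\rho=\xi/\eta$, and use the notation of the proof of Lemma 2. Let $(P-a)/(1-\rho)$ have density $e^{\xi y}/\Phi$ on $[0,1]$, and set
$$W(u|p):=e^{\eta(\psi(p,u)-\tilde u)}/H.$$
By (9), this is a probability density for each $p\in[a,b]$. Direct integration gives
$$g(u)=\frac{e^{\eta a}}\Phi\Bigl(\int_0^{s(u)}e^{\eta y}dy+e^{-\eta}\int_{s(u)}^1e^{\eta y}dy\Bigr)=\frac{e^{\eta a}H}\Phi e^{\eta s(u)}.$$
Since $\nu=ge^{-\eta\tilde u}/H$, we obtain
$$\nu=e^{\xi s}/\Phi=e^{-\Psi(\rho,\xi)}g^\rho,\qquad W/\nu=e^{\eta\psi}/g.\tag{13}$$

Keep this pair fixed. For any $\rho'\in(0,1)$ and $\xi'>0$, put $g_1(u):=\mathbb E[e^{\xi'\psi(P,u)/\rho'}]$. Jensen's inequality gives
$$\frac{\xi'}{\rho'}\varepsilon-I\le\mathbb E[\log g_1(U)],\qquad\rho'\,\mathbb E[\log g_1(U)]-K\le\log\int g_1^{\rho'}.$$
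With Lemma 2, these imply $\xi'\varepsilon-\rho'I-K\le\Psi(\rho',\xi')$. By (13), equality holds at $(\rho,\xi)$. Consequently $\varepsilon=\partial_\xi\Psi$, $I=-\partial_\rho\Psi$ and $K=\xi\varepsilon-\rho I-\Psi$. Writing $J(x):=xS'(x)-S(x)$, we get from (1)
$$\varepsilon=S'(\eta)+S'(\xi)+\rho\xi S''(\xi),\qquad I=J(\eta)-J(\xi),\qquad K=J(\xi)+\rho\xi^2S''(\xi).\tag{14}$$

*Step 2: choice of parameters.* Let $A,B$ be as in (10). The function $J$ increases continuously from $0$ to $\infty$, with $J'(x)=xS''(x)$. For each $\xi>0$, define $\eta>\xi$ by $I=A$. Then $K$ is continuous in $\xi$, with limits $0$ and $\infty$. Choose $\xi$ so that $K=B$. This gives
$$\varepsilon=\frac{\rho A+B+\Psi}\xi=\varepsilon_n(\rho,\xi)\ge\varepsilon^+.$$
Since $J(\eta)\le A+B=O(1)$, the parameter $\eta$ is bounded along the sequence. All implied constants below are uniform along the sequence.

*Step 3: the hypotheses of Lemma 3.* We have $|\log W|\le2\eta$, so $|W-1|=O(\eta)$ and $\nu$ is bounded away from zero. For $u\notin[a,b]$, we have $W(u|p)/W(u|p')=e^{\eta(p-p')}$, so there $|W(u|p)-\nu(u)|=O(\eta(1-\rho))$. The remaining values of $u$ have measure $1-\rho$. Hence
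$$\int(W(\cdot|p)-\nu)^2/\nu=O(\eta^2(1-\rho)).$$
The function $S''$ is positive and continuous, so (14) gives $\varepsilon\asymp\eta$ and $I\asymp\eta^2(1-\rho)$. For a fixed constant $\bar C$, we may thus take $\beta=\bar C\varepsilon$ and $\sigma^2=\bar CI$, and we have $I\le\bar C\varepsilon^2$.

*Step 4: a large deviation under $\nu$.* Fix $\kappa\in(0,1/4)$. Put $\omega:=\kappa/\bar C$ (with $\bar C\ge1$) and $\ell:=\lceil T/I\rceil$. Choose the constant $T$ so large that $\ell I\le2T$ and $\Delta\le\kappa T/2$. Lemma 3 gives
$$\mathbb EL_1\le(1+\kappa/2)\ell I,\qquad\mathbb EX_1\ge(1-\kappa)\ell\varepsilon.$$
It also gives $\|L_1\|_2=O(\ell I)$ and, since $\ell\varepsilon^2\ge T/\bar C$, the bound $\|X_1\|_2=O(\ell\varepsilon)$.

Run $m:=\lfloor(1-\kappa)n/\ell\rfloor$ stages, and then set $q_t=0$, which freezes every $D_t(c)$. We have $m\to\infty$, because $n/\ell\ge\log M/(2T)$. By Chebyshev's inequality, the event
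$$\mathcal A:=\Bigl\{\sum_{j\le m}L_j\le nI=\log M,\quad\sum_{j\le m}X_j>(1-3\kappa)n\varepsilon\Bigr\}$$
has probability $1-o(1)$ when the $U_t$ have density $\nu$. On $\mathcal A$, the interval $C_m$ contains a candidate, and that candidate has $D_n(c)>(1-3\kappa)n\varepsilon$.

*Step 5: return to uniform noise.* Let $\pi$ be the probability of $\mathcal A$ when the $U_t$ are uniform. Over the first $m\ell$ steps, the relative entropy of the $\nu$-experiment from the uniform one is $m\ell K\le(1-\kappa)\log(1/\delta)$. Data processing, applied to the indicator of $\mathcal A$, gives
$$(1-o(1))\log(1/\pi)-o(1)\le(1-\kappa)\log(1/\delta).$$
Since $\delta\le1/2$, eventually $\pi>\delta$. By Lemma 1(b), $\varepsilon^\star\ge(1-3\kappa)\varepsilon$. As $\kappa$ is arbitrary and $\varepsilon\ge\varepsilon^+\ge\varepsilon^\star$, the first claim follows.

If $A+B\to0$, then $\eta\to0$, so (2) is asymptotically an equality. Hence $\varepsilon\ge(1-o(1))\varepsilon^{\rm G}$. Together with (4), this proves the second claim. ∎

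### Proof of Theorem 4

*The extremal pair.* Put $\eta:=1/(1-z)$ and
$$r(u):=\eta e^{-\eta\min\{u,z\}},\qquad W(u|p):=e^{\eta p}r(u)\mathbf 1\{u\ge p\}.$$
For $p\le z$, we have $\int W(u|p)\,du=1$. For $p>z$, the integral is $e^y(1-y)\le1$, where $y=\eta(p-z)$. Also,
$$\eta\alpha+\int_0^1\log r=\frac{\eta z^2}2+\log\eta-\eta\Bigl(z-\frac{z^2}2\Bigr)=R(\alpha).\tag{15}$$

Let $P$ have an atom of mass $1-z$ at zero and density one on $(0,z]$. Then
$$\nu(u)=r(u)\Bigl(1-z+\frac{e^{\eta\min\{u,z\}}-1}\eta\Bigr)=1.$$
Moreover, $\varepsilon=\mathbb EP=\alpha$, and $I=R(\alpha)$ by (15). Since $W\le\eta$ for $p\le z$, Lemma 3 applies with $\beta=\sigma=\eta$.

*Upper bound.* Use Lemma 1(a). Each product $\Pi(c):=\prod_{t<n}W(U_t|p_t(c))$ has expectation at most one. Hence, with probability at least $1-\delta/2$, all these products are below $2M/\delta$.

If $N_n(c)=0$ and $\bar p_n(c)\ge\alpha$, then
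$$\log\Pi(c)\ge n\eta\alpha+\sum_{t<n}\log r(U_t).$$
The right side does not depend on $c$, and $\log r$ has a range of length $z/(1-z)$. By (15) and Hoeffding's inequality, it is at least the left side of (5) with probability at least $1-\delta/2$. On these two events no false certification occurs, so the rule is valid. In the stated limit, (5) holds for some $n\sim\log M/R(\alpha)$.

*Lower bound.* Fix $\kappa>0$. Apply Lemma 3 to the pair built from a level slightly above $\alpha$. With $\omega$ small and $\ell$ large, we obtain
$$\mathbb EX_1>\alpha\ell,\qquad\mathbb EL_1<(1+\kappa)\ell R(\alpha).$$
The selected intervals see no exceedances, so each $X_j$ is a sum of risks. The random walk $\sum_{i\le j}(X_i-\alpha\ell)$ has positive drift. For some $b_0>0$, it therefore stays above $-b_0$ forever with probability at least $3/4$.

Choose an integer $t_0$ with $t_0(1/2-\alpha)\ge b_0+\alpha\ell$. It depends only on $\alpha$ and $\kappa$. Precede the strategy by $t_0$ steps in which all risks equal $1/2$. These steps have no exceedance with probability $2^{-t_0}$, independently of the later stages. Put
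$$m:=\Bigl\lfloor\frac{\log M}{(1+\kappa)\ell R(\alpha)}\Bigr\rfloor,\qquad n:=t_0+m\ell.$$
For large $M$, the law of large numbers gives $\sum_{j\le m}L_j\le\log M$ with probability at least $3/4$. Thus, with probability at least $2^{-t_0-1}$, some candidate $c$ satisfies
$$N_n(c)=0\quad\text{and}\quad\bar p_t(c)\ge\alpha\ \text{ for all }1\le t\le n.\tag{16}$$
Here the initial steps compensate both for the minimum of the random walk and for an incomplete stage.

Realize this strategy by Lemma 1(b), and consider a valid rule with worst-case time $T$. Fix a disturbance sequence $w_0,\dots,w_{n-1}$ and a candidate $c$ for which (16) holds. The *deterministic* process that plays this sequence, followed by zeros, has $p_t(c)=0$ for all $t$. On that process, Markov's inequality gives $\tau(c)\le n$ with probability at least $1-T/n$.

Up to time $n$, the rule behaves identically when the same sequence arises from our strategy. By (16), its certificate is then false. Therefore $\delta\ge2^{-t_0-1}(1-T/n)$, that is,
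$$T\ge(1-2^{t_0+1}\delta)\,n.$$
Let $M\to\infty$ and $\delta\to0$, and then let $\kappa\to0$. ∎

### Proof of Corollary 1

The fallback has risk zero. On the event of Theorem 1(a), condition (6) leaves some $s<n$ with both $p_s(c)<\alpha$ and $d_{t,s}(c)\le\alpha_0-\alpha$. Assumption 1 then gives $p_t(c)\le\alpha_0$. For (7), average the inequality of Assumption 1 over $s<n$ and apply (3). ∎

### Proof of Proposition 1

Choose $z\in(\alpha_0,1)$ and $\kappa>0$ with $z-z^2/2+2\kappa\le\alpha_0$. Apply Lemma 3 with $\beta\omega<\kappa$ to the pair from the proof of Theorem 4 with this $z$. Run $n=m\ell$ steps on a grid with $\log M\ge2m\,\mathbb EL_1$, and give every candidate risk $z$ from time $n$ on. The system of Lemma 1(b) satisfies Assumption 1 with $d_{t,s}(c):=[q_t(c)-q_s(c)]_+$.

With probability tending to one as $m\to\infty$, some candidate has no exceedances, has risks at most $z$, and has $\bar p_n(c)\ge z^2/2-\kappa$. Its average transfer bound at time $n$ is $z-\bar p_n(c)\le\alpha_0-\kappa$. For large $n$, it therefore passes the modified condition (7). The controller then deploys a member of $\Gamma$, whose risk is $z>\alpha_0$. ∎
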